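# GENERALIZED GRADIENTS OF INTEGRAL FUNCTIONALS: HOW FAR SEPARABILITY CAN BE RELAXED

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Aubin and Clarke proved that, for a separable Banach space $X$, each generalized gradient of a Lipschitz integral functional on $L^p(T,X)$ is given by a measurable selection of pointwise generalized gradients. We keep their other hypotheses and read measurability in the weak\* sense. Their formula then holds over all complete finite measure spaces if and only if the density of $X$ is at most $\aleph_1$. On every space of larger density, Hilbert spaces included, we construct a 1-Lipschitz integrand over a product of intervals whose generalized gradients have no measurable selection, even within an error $\varepsilon<1$. Over Lebesgue measure, the formula for $X=\ell^2(\omega_2)$ is independent of ZFC. So is the corresponding shadow price theorem for linear control problems in that space with time-dependent cost.

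AMS Subject Classification: 49J52, 28B20, 46B26, 03E35

Key Words: generalized gradients, integral functionals, measurable selections, nonseparable spaces, shadow prices

## SIGNIFICANCE AND EXPLANATION

Duality arguments in optimal control produce a multiplier which is a linear functional on a space of trajectories. To obtain an adjoint equation, one must represent it at almost every instant by a gradient of the running cost. For nondifferentiable, nonconvex costs, we identify the state spaces in which this can be done over every complete finite measure space. The answer depends only on the size of the space.

## Introduction

This article concerns Theorem 2 of Aubin and Clarke [1] (see also [6, Theorem 2.7.5]), the inclusion

$$\partial\Big(\int_T g(t,x(t))\,\mu(dt)\Big)\subset\int_T\partial g(t,x(t))\,\mu(dt),$$

which turns their abstract multipliers into adjoint equations. They assume that the space $X$ in which $x(t)$ lies is separable. We determine how far this assumption can be weakened.

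The nonseparable extensions known to us add a regularity hypothesis on the generalized directional derivative $g^\circ$. Assuming it measurable in $t$, Mordukhovich and Sagara [12, Theorem 3.1] obtain a Leibniz rule in general Banach spaces by means of "almost selections", whose exceptional null sets depend on the direction tested. They rely on the selection theory of Cascales, Kadets and Rodríguez [4], [5], which concerns multifunctions with measurable support functions. Garrido, Pérez-Aros and Vilches [7, Theorem 7.1] treat $L^p(T,X)$ for Asplund $X$ under a Lusin-type hypothesis on the derivative. No such hypothesis appears in [1], and one might hope that none is needed in a Hilbert space, say.

We show that under the hypotheses of [1] the geometry of $X$ is irrelevant. The formula always holds up to density $\aleph_1$, and it fails, over a suitable measure space, in *every* Banach space of larger density. The second assertion is the main result. Its proof finds separable subspaces in general position and a Lipschitz function which vanishes on their union, yet has slope almost 1 along a direction in their sum.

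The main result is stated in §1, and §2 shows the mechanism in Hilbert space with the median of three coordinates. The proof is in §3, and uses two propositions established in §4. Section 5 contains the positive results. Lebesgue measure is treated in §6, and optimal control in §7.

All spaces are real. For a locally Lipschitz $f:X\to R$ we write

$$f^\circ(x;v)=\limsup_{y\to x,\ \lambda\downarrow0}\frac{f(y+\lambda v)-f(y)}{\lambda},\qquad \partial f(x)=\{\xi\in X^*:\langle\xi,v\rangle\le f^\circ(x;v)\text{ for all }v\}.$$

The function $f^\circ(x;\cdot)$ is sublinear and continuous, and $\partial f(x)$ is nonempty, convex and weak\* compact [6]. The density $\operatorname{dens}X$ is the least cardinality of a dense subset of $X$, and $\mathfrak c=2^{\aleph_0}$. Independence statements presuppose the consistency of ZFC.

## 1. The formula and its failure

Let $(T,\mathcal T,\mu)$ be a complete finite measure space, $X$ a Banach space, and $1\le p<\infty$. We call $g:T\times X\to R$ an *integrand* if it satisfies the hypotheses of [1, §6]: each $g(\cdot,x)$ is measurable, $g(\cdot,0)$ is integrable, each $g(t,\cdot)$ is locally Lipschitz, and for some constant $c$,

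$$|\xi|\le c(1+|x|^{p-1})\quad\text{whenever }\xi\in\partial g(t,x). \tag{1.1}$$

Generalized gradients of $g$ are taken in $x$. On the Bochner space $L^p(T,X)$ set

$$F(x)=\int_T g(t,x(t))\,\mu(dt).$$

This functional is finite and Lipschitz on bounded sets; that part of the proof in [1] does not use separability.

A function $\zeta(\cdot):T\to X^*$ is *weak\* measurable* if $\langle\zeta(\cdot),v\rangle$ is measurable for each $v\in X$.

**Definition.** The *Aubin–Clarke formula holds for* $(X,\mu)$ if, for every $p$, every integrand $g$, every $x\in L^p(T,X)$ and every $\zeta\in\partial F(x)$, there is a weak\* measurable $\zeta(\cdot)$ such that

$$\zeta(t)\in\partial g(t,x(t))\quad\text{a.e.}, \tag{1.2}$$

$$\langle\zeta,y\rangle=\int_T\langle\zeta(t),y(t)\rangle\,\mu(dt)\quad\text{for all }y\in L^p(T,X). \tag{1.3}$$

We denote by $\Gamma(t)$ the weak\* closed convex hull of the union of all the sets $\partial g(t,x)$, $x\in X$. A *cube* is a product $[0,1]^I$ with the completed product of Lebesgue measures.

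**Theorem 1.** *Let $X$ be any Banach space with $\operatorname{dens}X\ge\aleph_2$. There is an integrand $g$ over a cube $T$ such that:*

*(i) each $g(t,\cdot)$ is 1-Lipschitz, and $F$ vanishes identically;*

*(ii) for every weak\* measurable $\zeta(\cdot):T\to X^*$ and every $\varepsilon\in[0,1)$, the set*

$$\{t:\operatorname{dist}(\zeta(t),\Gamma(t))\le\varepsilon\} \tag{1.4}$$

*has inner measure zero.*

*In particular, the Aubin–Clarke formula fails for $X$ over this cube.*

**1.5 Remarks.** (a) Both bounds are best possible. The cardinal $\aleph_2$ cannot be lowered, by Theorem 2. For $\varepsilon=1$, the zero function makes (1.4) all of $T$.

(b) Since (1.2) alone cannot be satisfied, it does not help to take the closure of the set of functionals represented by selections. Nor does it help to move the base point $x(t)$, to take convex hulls, or to allow a small uniform error in (1.2).

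(c) Strong measurability of $\zeta(\cdot)$ would fail for a trivial reason. On $\ell^2([0,1])$ the linear integrand $g(t,x)=x_t$ has the coordinate vector $e_t$ as its only gradient. This function of $t$ is not strongly measurable, although it satisfies (1.2) and (1.3). The definition above is lenient enough to admit it.

(d) We use exactly the measurability hypothesis of [1]. We do not assert that our integrands are jointly measurable, or that they satisfy the additional hypotheses of [7] or [12].

## 2. An example

Let $X=\ell^2(\omega_2)$, with orthonormal basis $(e_a)$. Let $P$ be the set of two-element subsets of $\omega_2$, and $T=[0,1]^P$. Here and in §3 we use the following property of cubes: a measurable set contains a measurable set of the same measure which is determined by countably many coordinates.

Say that $t$ *marks* the triple $\{a,b,c\}$ if $t$ vanishes at the coordinates $\{a,b\},\{b,c\},\{a,c\}$ and at no others. Define

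$$g(t,x)=\begin{cases}\operatorname{median}(x_a,x_b,x_c)&\text{if }t\text{ marks }\{a,b,c\},\\0&\text{if }t\text{ marks no triple.}\end{cases}$$

If $g(t,x)\ne0$, then two members of the marked triple lie in the countable support of $x$. So $t$ vanishes at one of countably many prescribed coordinates. Hence $g(\cdot,x)=0$ a.e., and $g$ is a 1-Lipschitz integrand.

Suppose that $\zeta(\cdot)$ is weakly measurable and $\zeta(t)\in\partial g(t,0)$ a.e. Every set of positive measure contains a point with no zero coordinate, and there $\partial g(t,0)=\{0\}$. Thus $\langle\zeta(t),e_a\rangle=0$ a.e., for each $a$. Choose a set $A_a$ of full measure, determined by a countable set $P_a$ of coordinates, on which

$$\zeta(t)\in\partial g(t,0),\qquad\langle\zeta(t),e_a\rangle=0. \tag{2.1}$$

The free set theorem [8] says that if a countable set $S_a\subset\omega_2$ is given for each $a<\omega_2$, then there is a set of size $\aleph_2$ in which $b\notin S_a$ whenever $a\ne b$. Apply it with $S_a=\bigcup P_a$. We obtain a triple $\{a,b,c\}$ none of whose pairs lies in $P_a\cup P_b\cup P_c$. Some $t\in A_a\cap A_b\cap A_c$ therefore marks this triple.

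For $d=e_a+e_b+e_c$ we have $g(t,x+sd)=g(t,x)+s$. Hence $\langle\zeta(t),d\rangle=1$, contradicting (2.1).

Nonconvexity is essential here. For a convex integrand, $g^\circ(\cdot,0;v)$ is a limit of a sequence of measurable difference quotients. In Hilbert space a weakly measurable selection then exists by [3].

## 3. Proof of Theorem 1

**STEP 1.** We construct the functions that replace the median. Let $J\subset X$ be nonempty and countable, $d\in X$ and $0<\theta<1$, and suppose that

$$|y-y'-sd|\ge\theta|s|\quad\text{for all }y,y'\in J,\ s\in R. \tag{3.1}$$

Following McShane's extension formula, put

$$\varphi(x)=\inf\{\theta s+|x-y-sd|:y\in J,\ s\in R\}. \tag{3.2}$$

By (3.1), $\varphi=0$ on $J$. As an infimum of 1-Lipschitz functions which is finite at one point, $\varphi$ is finite and 1-Lipschitz. A shift of $s$ gives $\varphi(x+rd)=\varphi(x)+\theta r$. Consequently

$$\langle\xi,d\rangle=\theta\quad\text{for all }x\in X,\ \xi\in\partial\varphi(x). \tag{3.3}$$

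Let $\Phi$ consist of the zero function, all functions obtained in this way, and their negatives.

**STEP 2.** Call a family $(\varphi_t)_{t\in T}$ in $\Phi$ *rich* if it has the following two properties.

$(R_1)$ For each $v\in X$, $\varphi_t(v)=0$ for almost all $t$.

$(R_2)$ A countable set $J(A)\subset X$ can be assigned to each measurable set $A$ so that the following holds. If $\mu(A_1\cap\dots\cap A_n)>0$ and $\varphi\in\Phi$ vanishes on $J(A_1)\cup\dots\cup J(A_n)$, then $\varphi_t=\varphi$ for some $t\in A_1\cap\dots\cap A_n$.

**Lemma 3.1.** *The cube $T=[0,1]^X$ carries a rich family.*

*Proof.* Let $C$ be the Cantor set. Let $\sigma:[0,1]\to R$ vanish off $C$ and map $C$ onto $R$. Take for $\varphi_t$ the function $v\mapsto\sigma(t_v)$ if it belongs to $\Phi$, and the zero function otherwise. Then $\varphi_t(v)\neq0$ forces $t_v\in C$, which gives $(R_1)$.

For measurable $A$, choose $A'\subset A$ of the same measure, determined by a countable set $J(A)$ of coordinates. Let $A_i$ and $\varphi$ be as in $(R_2)$, and $J=\bigcup J(A_i)$. There is a point $t\in\bigcap A_i'$ with $t_v\notin C$ for all $v\in J$. Change its coordinates outside $J$ so that $\sigma(t_v)=\varphi(v)$ there. The new point is still in $\bigcap A_i'$, and $\varphi_t=\varphi$. Q.E.D.

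The rest of the proof applies to any rich family over any complete probability space. Set $g(t,x)=\varphi_t(x)$, which is an integrand by $(R_1)$. Each $x\in L^p(T,X)$ takes almost all its values in a separable subspace. By $(R_1)$ and continuity, almost every $\varphi_t$ vanishes on that subspace. This proves (i).

**STEP 3.** Suppose that (1.4) contains a measurable set $G$ of positive measure. Fix $\theta\in(\varepsilon,1)$. For $w\in X$ and an open interval $I$ with rational endpoints, let

$$A(w,I)=\{t:\langle\zeta(t),w\rangle\in I\}.$$

For $v\in X$, let $J_v$ be the smallest set which contains $\{v\}\cup J(G)$ and which, with each of its points $w$, contains all the sets $J(A(w,I))$. It is countable.

Let $N$ be the integer that Proposition 4.2 associates with $\theta$, and let $v_1,\dots,v_N$ be given by Proposition 4.1. Put $J=\bigcup_l J_{v_l}$ and $E=\operatorname{span}J$. By the Hahn–Banach theorem there are $f_l\in E^*$ of norm one such that $f_l$ vanishes on $J_{v_m}$ for all $m\ne l$. Let $d\in E$, $|d|\le1$, be given by Proposition 4.2.

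If $y\in J_{v_i}$ and $y'\in J_{v_j}$, that proposition supplies a functional of norm at most one which vanishes at $y$ and $y'$ and is at least $\theta$ at $d$. Thus (3.1) holds. Let $\varphi$ be the function (3.2).

**STEP 4.** Write $d=\sum_{i=1}^n c_iw_i$ with $w_i\in J$, and choose $\eta>0$ with

$$\eta\sum|c_i|<2(\theta-\varepsilon).$$

Countably many sets $\bigcap_iA(w_i,I_i)$, with all $I_i$ of length less than $\eta$, cover $T$. One of them meets $G$ in a set of positive measure.

Both $\varphi$ and $-\varphi$ vanish on $J$, which contains $J(G)$ and every $J(A(w_i,I_i))$. By $(R_2)$, there are points $t_+,t_-$ in $G\cap\bigcap_iA(w_i,I_i)$ with $\varphi_{t_\pm}=\pm\varphi$. By (3.3), every element of $\Gamma(t_\pm)$ takes the value $\pm\theta$ at $d$. Since $t_\pm\in G$ and $|d|\le1$, we get

$$2(\theta-\varepsilon)\le\langle\zeta(t_+)-\zeta(t_-),d\rangle\le\eta\sum|c_i|,$$

a contradiction. Q.E.D.

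## 4. Two results on normed spaces

The first result adapts the pressing-down proof of the $\Delta$-system lemma to subspaces. We use Fodor's theorem [10]: a function $h$ with $h(\gamma)<\gamma$ on a stationary subset of $\omega_2$ is constant on a stationary set. The ordinals of cofinality $\omega_1$ form a stationary subset of $\omega_2$.

**Proposition 4.1.** *Let $\operatorname{dens}X\ge\aleph_2$, and for each $v\in X$ let $J_v$ be a countable subset of $X$ containing $v$. For every $N$ there are $v_1,\dots,v_N$ such that, for each $l$,*

$$v_l\notin\overline{\operatorname{span}}\bigcup_{m\ne l}J_{v_m}.$$

*Proof.* We choose $w_\gamma$, $\gamma<\omega_2$, recursively. For a set $C$ of indices, let $M(C)$ be the closed span of $\bigcup_{\beta\in C}J_{w_\beta}$. Identify an ordinal with the set of its predecessors. Since $M(\gamma)$ has density at most $\aleph_1$, we may take $w_\gamma\notin M(\gamma)$. Put $Y_\gamma=M(\{\gamma\})$.

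The distance from a point to $M(\gamma)$ is approached along a sequence of finite linear combinations, and $Y_\gamma$ is separable. Hence there is a countable $C_\gamma\subset\gamma$ such that

$$\operatorname{dist}(y,M(\gamma))=\operatorname{dist}(y,M(C_\gamma))\quad\text{for all }y\in Y_\gamma.$$

If $\gamma$ has cofinality $\omega_1$, then $C_\gamma$ is bounded in $\gamma$. By Fodor's theorem there is a $\beta$ with $C_\gamma\subset\beta<\gamma$ for $\aleph_2$ values of $\gamma$.

Write $\beta$ as the union of a nondecreasing $\omega_1$-sequence of countable sets. Each of these $C_\gamma$ lies in a term of the sequence, so one term $C$ serves for $\aleph_2$ values of $\gamma$. For those values $M(C_\gamma)\subset M(C)\subset M(\gamma)$. Thus the seminorm $\rho=\operatorname{dist}(\cdot,M(C))$ satisfies

$$\rho(y)=\operatorname{dist}(y,M(\gamma))\quad\text{for all }y\in Y_\gamma. \tag{4.1}$$

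Take $N$ such values $\gamma_1<\dots<\gamma_N$, and set $v_l=w_{\gamma_l}$. Let $y_l\in Y_{\gamma_l}$ be arbitrary, and $s_l=y_1+\dots+y_l$. Since $M(\gamma_l)$ contains $s_{l-1}$ and $M(C)$, (4.1) gives $\rho(y_l)\le\rho(s_l)$. Hence $\rho(s_{l-1})\le2\rho(s_l)$, and so

$$\rho(y_l)\le2^N|y_1+\dots+y_N|.$$

Taking $y_l=v_l$, we see that the distance from $v_l$ to $\sum_{m\ne l}Y_{\gamma_m}$ is at least $2^{-N}\rho(v_l)>0$. Q.E.D.

The second result is responsible for the sharp constant in Theorem 1. Its proof combines the blocking device of James [9] with a finite form of Rosenthal's disjointness argument [13].

**Proposition 4.2.** *For each $\theta\in(0,1)$ there is an $N$ with the following property. If $E$ is a normed space and $f_1,\dots,f_N\in E^*$ have norm one, there is a $d\in E$, $|d|\le1$, such that for all $i,j$ some $f\in\operatorname{span}\{f_l:l\ne i,j\}$ satisfies $|f|\le1$ and $f(d)\ge\theta$.*

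*Proof.* Choose positive integers $k$ and $s$ with $1-5/k\ge\theta$ and $k(1-1/k)^s<1$. Put $m=k^2+1$ and $N=m^s$. For sets of indices write

$$f_B=\sum_{l\in B}f_l,\qquad L(A)=\max_{B\subset A}|f_B|.$$

Suppose first that $L=L(\{1,\dots,N\})\ge k$. Choose $B$ and $d$ with $|d|\le1$ and $f_B(d)\ge L-1$. Then $f=f_{B\setminus\{i,j\}}/L$ has norm at most one, and $f(d)\ge1-3/k$.

Suppose now that $L(\{1,\dots,N\})<k$. Starting from $A=\{1,\dots,N\}$, divide $A$ into $m$ equal parts. If some part $A'$ has $L(A')\le(1-1/k)L(A)$, replace $A$ by $A'$ and repeat. This cannot happen $s$ times, because $L$ equals 1 on singletons. So we reach a set $A$ all of whose $m$ parts satisfy $L(A')>(1-1/k)L$, where now $L=L(A)$.

There are therefore disjoint sets $B_1,\dots,B_m\subset A$ and points $d_1,\dots,d_m$ of the unit ball such that the functionals $h_a=f_{B_a}$ satisfy

$$h_a(d_a)\ge(1-1/k)L.$$

Any sum of distinct $h_b$ has norm at most $L$. Separating signs gives $\sum_b|h_b(d_a)|\le2L$ for each $a$. Averaging over all $k$-element sets $S\subset\{1,\dots,m\}$, we find one with

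$$\sum_{a,b\in S,\ a\ne b}|h_b(d_a)|\le\frac{k(k-1)}{m(m-1)}\,2mL\le2L.$$

Let $d=k^{-1}\sum_{a\in S}d_a$. Given $i,j$, let $f$ be $L^{-1}$ times the sum of those $h_b$, $b\in S$, for which $B_b$ contains neither $i$ nor $j$. There are at least $k-2$ of them. Then $|f|\le1$, and

$$f(d)\ge\frac{(k-2)(1-1/k)-2}{k}\ge1-\frac5k .$$

Q.E.D.

## 5. Cases in which the formula holds

We write (N) for the statement that every union of fewer than $\mathfrak c$ Lebesgue null sets is null. It follows from the continuum hypothesis, and also from Martin's axiom [10].

**Theorem 2.** *The Aubin–Clarke formula holds for $(X,\mu)$ in each of the following cases:*

*(a) $\operatorname{dens}X\le\kappa$, where $\kappa$ is an uncountable cardinal such that every union of fewer than $\kappa$ $\mu$-null sets is null;*

*(b) $X$ is reflexive, of any density, $\mu$ is Lebesgue measure on $[0,1]$, and (N) holds.*

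When $\operatorname{dens}X<\kappa$, all exceptional sets can be discarded at once, as in [12, Proposition 2.7]. At density $\kappa$ we discard them along a well-ordering. (The cardinal $\omega_1$ already appears in a selection theorem of [3].)

Fix $x$ and $\zeta\in\partial F(x)$. For $v\in X$, the set function $A\mapsto\langle\zeta,1_Av\rangle$ is a measure, absolutely continuous with respect to $\mu$. Fix a version $z_v$ of its density. The map $v\mapsto z_v$ is linear and continuous into $L^1(\mu)$. The next lemma holds in every Banach space, whether or not its right side is measurable.

**Lemma 5.1.** *For each $v$, we have $z_v(t)\le g^\circ(t,x(t);v)$ outside a null set.*

*Proof.* Suppose that the set $B$ where this fails is not null. Let $A\supset B$ be a measurable envelope of $B$. Thus $\mu(A)>0$, and every measurable subset of $A\setminus B$ is null.

Choose $y_n\to x$ in $L^p$ and $\lambda_n\downarrow0$ along which the upper limit defining $F^\circ(x;1_Av)$ is attained. Passing to a subsequence, we may assume that $y_n\to x$ a.e. and that the $|y_n|$ have a common majorant in $L^p$. The quotients

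$$[g(t,y_n(t)+\lambda_nv)-g(t,y_n(t))]/\lambda_n$$

are measurable. By (1.1) and the mean value theorem [6, §2.3], they are dominated by an integrable function. Their upper limit $h$ is integrable and satisfies $h(t)\le g^\circ(t,x(t);v)$ a.e. Fatou's lemma gives

$$\int_Az_v\,d\mu\le F^\circ(x;1_Av)\le\int_Ah\,d\mu.$$

But the measurable set $\{t\in A:h(t)\ge z_v(t)\}$ meets $B$ in a null set, and hence is null. This contradicts the last inequality. Q.E.D.

*Proof of Theorem 2.* Let $E=\{v_1,\dots,v_n\}\subset X$. By the lemma there is a null set $N_E$ outside which

$$\sum a_iz_{v_i}(t)\le g^\circ\Big(t,x(t);\sum a_iv_i\Big)$$

for all rational $a_i$, and hence for all real $a_i$. We take $N_\emptyset=\emptyset$. For $t\notin N_E$, the Hahn–Banach theorem lets us fix

$$\xi(t,E)\in\partial g(t,x(t))\quad\text{with}\quad\langle\xi(t,E),v\rangle=z_v(t)\text{ for }v\in E.$$

In case (b), put $\kappa=\mathfrak c$. Let $D\subset X$ be a set of cardinality at most $\kappa$, to be specified below, well-ordered in type at most $\kappa$. For $v\in D$, let $M_v$ be the union of the $N_E$ over all finite subsets $E$ of $\{w\in D:w\le v\}$. There are fewer than $\kappa$ such $E$, so $M_v$ is null.

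For each $t$, let $D_t=\{v\in D:t\notin M_v\}$. If $E\subset D_t$ is finite and nonempty, consideration of its largest element shows that $t\notin N_E$. Let $\zeta(t)$ be a weak\* cluster point of the net $\xi(t,E)$, indexed by the finite subsets of $D_t$. Then (1.2) holds for every $t$, and for $v\in D$,

$$\langle\zeta(t),v\rangle=z_v(t)\quad\text{a.e.} \tag{5.1}$$

By linearity and continuity, (5.1) holds for all $v$ in the closed span $X_0$ of $D$.

It suffices to obtain (5.1) for all $v\in X$. Indeed, $\zeta(\cdot)$ is then weak\* measurable and (1.3) holds for simple functions $y$. It extends to $L^p(T,X)$ by (1.1) and Hölder's inequality. In case (a) we take $D$ dense, and are done.

In case (b) we construct $D$ as an increasing union of sets $D_n$ of cardinality at most $\mathfrak c$, starting with $D_0=\emptyset$. Let $W_n\subset X^*$ be the closed span of

- the functionals $\xi(t,E)$, for finite $E\subset D_n$ and $t\notin N_E$;
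- the functionals $v\mapsto\langle\zeta,1_Iv\rangle$, for intervals $I\subset[0,1]$.

Since $\operatorname{dens}W_n\le\mathfrak c$, we can choose $D_{n+1}\supset D_n$ in the unit ball so that $|\xi|=\sup_{v\in D_{n+1}}\langle\xi,v\rangle$ for all $\xi\in W_n$.

Let $W$ be the closure of $\bigcup W_n$. By reflexivity $W$ is weak\* closed, so it contains every $\zeta(t)$. The restriction map $W\to X_0^*$ is an isometric embedding, so its adjoint maps $X_0^{**}=X_0$ onto $W^*$. Thus each $v\in X$ agrees on $W$ with some $v'\in X_0$.

It follows that $\langle\zeta(t),v\rangle=\langle\zeta(t),v'\rangle$ for all $t$. Also $z_v=z_{v'}$ a.e., since these functions have the same integral over every interval. So (5.1) passes from $v'$ to $v$. Q.E.D.

One may always take $\kappa=\aleph_1$ in (a). Together with Theorem 1, this gives:

**Corollary 3.** *The Aubin–Clarke formula holds for a Banach space $X$ over all complete finite measure spaces if and only if $\operatorname{dens}X\le\aleph_1$.*

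## 6. The case of Lebesgue measure

By Theorem 2(b), one cannot prove in ZFC that the cube in Theorem 1 may be replaced by $[0,1]$. It is nevertheless consistent that the formula fails over $[0,1]$ for all spaces of density above $\aleph_1$ at once.

By *the Cohen model* we mean the result of adding $\aleph_3$ Cohen reals to a model of the generalized continuum hypothesis. We use the following standard facts [2], [10], [11].

Cardinals are preserved, and the model satisfies $\mathfrak c=2^{\aleph_2}=\aleph_3$. Splitting the Cohen reals into two sets of size $\aleph_3$, we write the model as $V_1[c_\alpha:\alpha<\omega_3]$, where $V_1$ already satisfies $\mathfrak c=\aleph_3$. For $S\subset\omega_3$ in $V_1$, put $V_S=V_1[c_\alpha:\alpha\in S]$. Then:

$(C_1)$ Every Borel set has a code in $V_S$ for some countable $S\in V_1$. Membership and Lebesgue measure for coded Borel sets are absolute.

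$(C_2)$ For each $\alpha$, the reals of $V_{\omega_3\setminus\{\alpha\}}$ form a null set. This is because adding a Cohen real makes the set of old reals null.

**Theorem 4.** *In the Cohen model, every Banach space $X$ with $\operatorname{dens}X\ge\aleph_2$ admits a 1-Lipschitz integrand over Lebesgue measure on $[0,1]$ such that $F=0$ and no weak\* measurable function belongs a.e. to $\partial g(t,0)$. If also $\operatorname{dens}X\le\mathfrak c$, the integrand can be chosen to satisfy (ii) of Theorem 1.*

*Proof.* Suppose first that $\operatorname{dens}X\le\mathfrak c$. Then $X$ has cardinality $\mathfrak c$; enumerate it as $(v_\alpha)_{\alpha<\omega_3}$. The set $\Phi$ of §3 has cardinality at most $\mathfrak c$. By §3, it is enough to construct a rich family on $[0,1]$.

Consider all triples $(S,B,\varphi)$ in which $S\in V_1$ is a countable subset of $\omega_3$, $B\subset[0,1]$ is a Borel set of positive measure coded in $V_S$, and $\varphi\in\Phi$ vanishes at $v_\alpha$ for all $\alpha\in S$. There are at most $\aleph_3$ triples.

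For each triple, $B\cap V_S$ has cardinality $\aleph_3$, because in $V_S$ it is a Borel set of positive measure. By transfinite recursion we assign *distinct* points $t\in B\cap V_S$ to the triples. Put $\varphi_t=\varphi$ at the point assigned to $(S,B,\varphi)$, and $\varphi_t=0$ at all unassigned points.

If $\varphi_t(v_\alpha)\ne0$, then $t\in V_S$ for some $S$ not containing $\alpha$. So $(C_2)$ gives $(R_1)$.

For measurable $A$, choose a Borel set $A'\subset A$ of the same measure, coded in $V_{S(A)}$ with $S(A)$ countable. Put $J(A)=\{v_\alpha:\alpha\in S(A)\}$. If $A_1,\dots,A_n$ and $\varphi$ are as in $(R_2)$, then $(\bigcup S(A_i),\bigcap A_i',\varphi)$ is one of our triples, and its assigned point has the required property.

For general $X$, choose a subspace $X_0$ of density $\aleph_2$, and a set $W\subset X^*$ of $\aleph_2$ functionals of norm one which norms $X_0$. Let $Q$ be the quotient map of $X$ onto

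$$Z=X\Big/\bigcap_{\xi\in W}\ker\xi.$$

It is isometric on $X_0$, so $\operatorname{dens}Z\ge\aleph_2$. Since $Z$ injects into $R^W$, its cardinality is at most $2^{\aleph_2}=\mathfrak c$.

Let $g_Z$ be the integrand already constructed for $Z$, and $g(t,x)=g_Z(t,Qx)$. The chain rule [6, §2.3] gives $\partial g(t,0)\subset Q^*\partial g_Z(t,0)$. As $Q$ is onto, a weak\* measurable selection for $g$ would yield one for $g_Z$, which is impossible. Q.E.D.

**Remark.** By Theorems 2 and 4, the formula over Lebesgue measure is independent of ZFC for each of $\ell^2(\omega_2)$, $\ell^\infty$ and $L^\infty[0,1]$. The first space is reflexive, and the other two have density $\mathfrak c$.

## 7. Example: a control problem in Hilbert space

Let $H$ be a Hilbert space, $A$ and $B$ bounded operators on $H$, and $U\subset H$ a nonempty closed bounded convex set. Let $g$ be an integrand on $[0,1]\times(H\times H)$, with $p=2$. We denote by $\alpha(s)$ the infimum of

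$$\int_0^1g(t,x(t),u(t))\,dt$$

over strongly measurable controls $u$, subject to

$$\dot x=Ax+Bu,\qquad u(t)\in U\ \text{a.e.},\qquad x(0)=s.$$

We say that *the shadow price theorem holds in* $H$ if the following analogue of [1, Theorem 1] is true for all such data. Whenever $(\bar x,\bar u)$ is optimal for the initial state $x_0$, there are an absolutely continuous $q:[0,1]\to H$ and a weakly measurable $(\zeta_1,\zeta_2)$ such that

$$(\zeta_1(t),\zeta_2(t))\in\partial g(t,\bar x(t),\bar u(t))\quad\text{a.e.}, \tag{7.1}$$

$$-\langle\dot q(t),v\rangle=\langle A^*q(t)-\zeta_1(t),v\rangle\quad\text{a.e., for each }v\in H, \tag{7.2}$$

$$\langle B^*q(t)-\zeta_2(t),w-\bar u(t)\rangle\le0\quad\text{a.e., for each }w\in U, \tag{7.3}$$

$$q(1)=0,\qquad-q(0)\in\partial\alpha(x_0). \tag{7.4}$$

**Theorem 5.** *The shadow price theorem holds in $H$ if $\operatorname{dens}H\le\aleph_1$. Under (N) it holds in every Hilbert space. In the Cohen model it fails whenever $\operatorname{dens}H\ge\aleph_2$. In particular, its validity in $\ell^2(\omega_2)$ is independent of ZFC.*

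*Proof.* Let $\Lambda$ be the bounded linear map which sends $(s,u)\in H\times L^2$ to the corresponding pair $(x,u)\in L^2\times L^2$. Let $\mathcal U$ be the set of admissible controls. Since $F\circ\Lambda$ is Lipschitz on bounded sets and $\mathcal U$ is bounded, $\alpha$ is finite and locally Lipschitz.

We use the device of [1, §3]: the point $(x_0,\bar u)$ minimizes $F(\Lambda(s,u))-\alpha(s)$ over $H\times\mathcal U$. The necessary condition for a minimum on a convex set, with the sum and chain rules [6, §§2.3, 2.4], gives $\eta=(\eta_1,\eta_2)\in\partial F(\bar x,\bar u)\subset L^2\times L^2$ and $a\in\partial\alpha(x_0)$ such that

$$\langle\eta,\Lambda(s,u-\bar u)\rangle\ge\langle a,s\rangle\quad\text{for all }s\in H,\ u\in\mathcal U. \tag{7.5}$$

Let $q$ solve $-\dot q=A^*q-\eta_1$, $q(1)=0$. Integration by parts turns the left side of (7.5) into

$$-\langle q(0),s\rangle-\int_0^1\langle B^*q-\eta_2,u-\bar u\rangle\,dt.$$

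Taking $u=\bar u$ gives $a=-q(0)$, and hence (7.4). Taking $s=0$, with $u$ equal to $w$ on a measurable set and to $\bar u$ elsewhere, gives (7.3) with $\eta_2$ in place of $\zeta_2$.

In the first two cases of the theorem, Theorem 2 provides a weakly measurable $(\zeta_1,\zeta_2)$ which satisfies (7.1) and represents $\eta$. By (1.3), for every $y\in L^2$ we have $\langle\zeta_i(t),y(t)\rangle=\langle\eta_i(t),y(t)\rangle$ a.e. This yields (7.2) and (7.3).

In the Cohen model, let $g_0$ be the integrand of Theorem 4 on $H$. Take $A=0$, $B$ the identity, $U$ the unit ball, $x_0=0$, and

$$g(t,x,u)=|x|^2+|u|^2+g_0(t,x).$$

The cost of every admissible pair is $\int_0^1(|x|^2+|u|^2)\,dt$, so $(0,0)$ is the unique solution. But $\partial g(t,0,0)=\partial g_0(t,0)\times\{0\}$, and no weakly measurable function satisfies (7.1). Q.E.D.
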